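\documentclass[10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\begin{frontmatter}
\title{The Range of Uniform Consistency for Integrated Diffusion Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how fast an interval $[2,R_n]$ may expand if the diffusion coefficient is to be estimated uniformly on it from $n$ observations of an integrated diffusion, with step $\Delta\to0$ and time span $T=n\Delta\to\infty$. Both coefficients are unknown. The drift has linear growth and the diffusion coefficient is of order $x^\gamma$, $\gamma>1$. For $\gamma<3/2$, uniform relative consistency is possible if and only if $R_n=o(T)$, however slowly $\Delta$ decreases. A continuous record does no better, and $R_n$ may exceed every observed local average by a power of $n$. For direct observations of the diffusion, the exact condition is $R_n=o(T\wedge n^{1/(2\gamma-1)})$, so integration can extend the range. For $\gamma>3/2$ the comparison is reversed: the range for integrated data drops to $T\wedge\Delta^{-1/(2\gamma-2)}$, up to a subpolynomial factor.
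\end{abstract}
\end{frontmatter}

\section{Introduction}
Many diffusions are recorded only through their time integrals. Integrated variance in finance and ice-core measurements are two examples. Parametric inference from such data was developed in \cite{gloter,ds}, and Gloter and Gobet \cite{gg} proved that local averages and point values carry the same asymptotic information about a volatility parameter. Nonparametric estimators were studied pointwise in \cite{nicolau} and on a fixed compact set in \cite{cgr}.

The closest work to ours is that of Ji and Zhu \cite{jz}. For a bounded diffusion coefficient, they give uniform rates for the Nadaraya--Watson (N-W) estimators of an integrated diffusion on expanding intervals, on which the invariant density must not be too small. For direct observations, uniform results over growing or unbounded sets appear in \cite{kanaya,bkw}, and integrated risk on non-compact supports is treated in \cite{ella}. In cointegrating regression, Duffy \cite{duffy} obtains uniform rates on nearly the whole empirical support. These papers give sufficient conditions for particular estimators. We ask for the largest interval on which \emph{any} estimator is uniformly consistent, and whether integration shortens it.

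Let $Y_t=\int_0^tX_s\,ds$, where $X$ is a stationary positive solution of
\begin{equation}\label{sde}
dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t .
\end{equation}
The \emph{integrated data} are $(Y_{i\Delta})_{i\le n}$, or equivalently the averages $\breve X_{i\Delta}=(Y_{i\Delta}-Y_{(i-1)\Delta})/\Delta$. The \emph{direct data} are $(X_{i\Delta})_{i\le n}$. We keep the linear growth of the drift assumed in \cite{jz}, but take $\sigma(x)\asymp x^\gamma$ with $\gamma>1$ in place of a bounded $\sigma$. This is a nonparametric version of the interest rate models of \cite{ckls,chls}. For the extremes of such processes, see \cite{bk}. Put
\[
x_\Delta=\Delta^{-1/(2\gamma-2)} .
\]
We find the following thresholds for the right endpoint of the interval.
\begin{center}
\begin{tabular}{lcc}
\hline
 & $1<\gamma<3/2$ & $\gamma>3/2$\\ \hline
direct data & $T\wedge n^{1/(2\gamma-1)}$ & $T\wedge n^{1/(2\gamma-1)}$\\
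integrated data & $T$ & $(T\wedge x_\Delta)\,T^{o(1)}$\\ \hline
\end{tabular}
\end{center}
Whenever $x_\Delta\ll T$, we have $x_\Delta\ll n^{1/(2\gamma-1)}\ll T$. Integration then helps for $\gamma<3/2$ and hurts for $\gamma>3/2$.

The explanation is as follows. The path makes about $T/x$ spikes of height $x$. Each lasts about $x^{2-2\gamma}$ and has area about $x^{3-2\gamma}$. Above $x_\Delta$, a spike is shorter than the sampling step, and direct sampling usually misses it. Its area, however, always enters $Y$. If $\gamma<3/2$, high spikes have large areas, and the distribution of these areas determines $\sigma$. If $\gamma>3/2$, their areas are small, and only finitely many moments affect the data appreciably.

The recovery of $\sigma$ rests on Krein's inverse theory of strings, whose link with excursion lengths is due to Knight \cite{knight} and Kotani and Watanabe \cite{kw}. See \cite{kotani} for singular strings. We prove the version we need by the Phragm\'en--Lindel\"of method of \cite{bennewitz,kst}. The lower bounds combine Lindeberg's replacement method with the Borsuk--Ulam theorem, used as in the theory of nonlinear widths \cite{dhm}.

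Section 2 states the assumptions and results. Section 3 collects the lemmas, Section 4 proves the theorems, and Section 5 gives an example.

\section{Assumptions and Main Theorems}
Throughout, $\Delta=\Delta_n\to0$ and $T=n\Delta\to\infty$, with no further relation between them. Let $\tau_r$ be the hitting time of $r$. Write $\PP_y,\E_y$ for the process started at $y$, and $\PP,\E$ for the stationary process. Fix $\gamma>1$ and $L\ge1$.

\begin{assumption}\label{ass}
$(1)$ The functions $b$ and $\sigma>0$ are locally Lipschitz on $(0,\infty)$, the process never reaches $0$, and $\E_y\tau_2\le L$ for $0<y<2$.\\
$(2)$ For $x\ge1$ we have $|b(x)|\le Lx$ and $\sigma(x)=x^\gamma e^{\ell(\log x)}$, where $|\ell|\le L$ and $\ell$ is $L$-Lipschitz.
\end{assumption}

Let $\Theta$ be the set of such pairs $(b,\sigma)$. We take $L$ large enough that $((1-x)_+,x^\gamma)\in\Theta$; see Section 5. Define the scale function, speed density and invariant density by
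\[
s'(x)=\exp\int_x^\infty\frac{2b}{\sigma^2},\quad s(1)=1,\qquad
m=\frac{2}{\sigma^2s'},\qquad \pi=\frac m{\bar m},\quad \bar m=\int_0^\infty m .
\]
Lemma \ref{basic} shows that these are well defined. We also write $m$ and $\pi$ for the corresponding measures.

\begin{definition}
A sequence $R_n\ge2$ is \emph{attainable} from given data if there are estimators $\hat\sigma_n$ such that, for every $\varepsilon>0$,
\[
\sup_{\Theta}\ \PP\Big[\sup_{2\le x\le R_n}\Big|\frac{\hat\sigma_n(x)}{\sigma(x)}-1\Big|>\varepsilon\Big]\to0 .
\]
\end{definition}

The estimators may depend on $\gamma$ and $L$. By a diagonal argument, it suffices to construct them separately for each $\varepsilon$.

\begin{theorem}\label{thm1}
Let $1<\gamma<3/2$. Then $R_n$ is attainable from integrated data if and only if $R_n=o(T)$. For every $\gamma>1$, this condition is necessary even when the whole path $(X_t)_{t\le T}$ is observed.
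\end{theorem}

\begin{remark}\label{rem}
For $\gamma<3/2$, Lemma \ref{basic}(2) and a union bound give $\max_i\breve X_{i\Delta}=O_P(T^{3-2\gamma}/\Delta)$. This is $o_P(T)$ when $x_\Delta\ll T$. Theorem \ref{thm1} then recovers $\sigma$ far above all the observed averages, where a N-W estimator has no data in its window.
\end{remark}

\begin{theorem}\label{thm2}
Let $\gamma>1$. Then $R_n$ is attainable from direct data if and only if $R_n=o(T\wedge n^{1/(2\gamma-1)})$.
\end{theorem}

\begin{theorem}\label{thm3}
Let $\gamma>3/2$. If $R_n=o(T\wedge x_\Delta)$, then $R_n$ is attainable from integrated data. Conversely, every sequence attainable from integrated data satisfies
\[
R_n=o\big(x_\Delta^{1-\eta}\,T^{\eta}\big)\qquad\text{for every }\eta\in(0,1].
\]
\end{theorem}

\begin{remark}
The two conditions in Theorem \ref{thm3} differ only by the endpoint $\eta=0$. For integrated data with $\gamma=3/2$, we prove only that $o(T\wedge x_\Delta)$ is sufficient and $o(T)$ is necessary. The theorems concern the range of consistency; we do not determine the rate of convergence inside that range.
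\end{remark}

\section{Auxiliary Lemmas}
Constants $c,C$ and the symbols $\asymp$, $O$, $o_P$ are uniform over $\Theta$. The generator is $\mathcal L=\frac{d}{dm}\frac{d}{ds}$, and $P_t$ is its semigroup. We use the standard facts that a stationary scalar diffusion is reversible and stochastically monotone. When $\gamma<3/2$ we put $a=3-2\gamma\in(0,1)$.

\begin{lemma}\label{basic}
$(1)$ The process is positive recurrent, $\bar m\asymp1$, and $\int_0^1\pi((0,y))s'(y)\,dy\le C$. For $y\ge x\ge1$,
\[
s'(x)\asymp1,\quad s'(x)=1+O(x^{2-2\gamma}),\quad \pi(x)\asymp x^{-2\gamma},\quad \E_y\tau_x\le Cx^{2-2\gamma}.
\]
$(2)$ Let $\gamma<3/2$ and $q>1/a$. Then $\E_yY_{\tau_x}\le Cy^a$ for $y\ge x\ge1$. For all $y>0$ and $x\ge1$,
\begin{equation}\label{tail}
\E_yY_2\le C(1+y)^a,\qquad \E_y\big[1\wedge(Y_2/x^a)^q\big]\le C_q(1+y)/x .
\end{equation}
\end{lemma}

\begin{proof}
The bounds on $s'$ follow from $|b|/\sigma^2\le Cx^{1-2\gamma}$. Thus $s(\infty)=\infty$, and Assumption \ref{ass}(1) forces $s(0+)=-\infty$. The rest of (1) follows from the formulas
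\[
\E_y\tau_x=\int_y^xm((0,v))s'(v)\,dv\quad(y<x),\qquad
\E_y\tau_x=\int_x^ym((v,\infty))s'(v)\,dv\quad(y>x).
\]

On $[1,\infty)$ we have $\mathcal L(s^a)=-\frac12a(1-a)s^{a-2}(s'\sigma)^2\le-cx$. It\^o's formula gives the bound on $\E_yY_{\tau_x}$. Let $F$ equal $1$ on $(0,1]$ and $s$ on $[2,\infty)$, interpolated by a fixed smooth cutoff. Then $\mathcal LF\le C$ and $\mathcal L(F^a)\le C-cx$. These give the first bound in \eqref{tail} and, for $X^*=\sup_{t\le2}X_t$,
\begin{equation}\label{max}
\PP_y[X^*\ge r]\le C(1+y)/r .
\end{equation}

We now use the Garsia--Neveu inequality \cite[Ch.~VI]{dm}. It states that if $A$ is continuous, adapted and increasing, $A_0=0$, and $\E[A_\infty-A_\tau|\mathcal F_\tau]\le\E[\Xi|\mathcal F_\tau]$ for all stopping times $\tau$, then $\|A_\infty\|_q\le q\|\Xi\|_q$. We may assume $y<x$. Take $A_t=Y_{t\wedge2\wedge\tau_x}$ and $\Xi=C(1+X^*\wedge x)^a$. By \eqref{max}, $\E_y\Xi^q\le C_q(1+y)x^{aq-1}$. Dividing by $x^{aq}$ and adding $\PP_y[X^*\ge x]$ proves the last bound.
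\end{proof}

\begin{lemma}\label{var}
Let $0<H\le1$, let $\xi$ be a functional of $(X_t)_{t\le2H}$ with $|\xi|\le1$, and let $\xi_i$ be its shift by $iH$. Suppose that $\E|\xi|\le\epsilon$, and that $\E[\,|\xi|\mid X_t]\le\epsilon$ on $\{X_t\le1\}$ for $t=0$ and $t=2H$. Then
\[
\Var\Big(\frac1N\sum_{i=0}^{N-1}\xi_i\Big)\le C\Big(\frac{\epsilon}{N}+\frac{\epsilon^{2-1/(2\gamma-1)}}{NH}\Big).
\]
\end{lemma}

\begin{proof}
Put $f_0=\E[\xi|X_0=\cdot\,]-\E\xi$ and $f_1=\E[\xi|X_{2H}=\cdot\,]-\E\xi$. The covariances at lags $0$ and $1$ are at most $\epsilon$. At lag $k\ge2$ the covariance is $\langle f_1,P_tf_0\rangle_\pi$ with $t=(k-2)H$. It is bounded by the average of $\langle f,P_tf\rangle_\pi$ over $f=f_0,f_1$.

Each of these two functions of $t$ is nonnegative and decreasing. Its sum over $k$ is therefore at most $\epsilon+H^{-1}I(f)$, where the usual Green formula gives
\[
I(f)=\int_0^\infty\langle f,P_tf\rangle_\pi\,dt=\bar m\int_0^\infty\Big(\int_y^\infty f\pi\Big)^2s'(y)\,dy .
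\]
The inner integral has modulus at most $C(\epsilon\wedge y^{1-2\gamma})$ for $y\ge1$. As $f$ is centered, its modulus is at most $2\epsilon\,\pi((0,y))$ for $y\le1$. Lemma \ref{basic} yields $I(f)\le C\epsilon^{2-1/(2\gamma-1)}$.
\end{proof}

Below the level $x_\Delta$, a bounded variant of the N-W estimator suffices.

\begin{lemma}\label{local}
For every $\gamma>1$ and either type of data, each $R_n=o(T\wedge x_\Delta)$ is attainable. There is also an estimator $\hat m$ with $\hat m=\bar m+o_P(1)$.
\end{lemma}

\begin{proof}
Set $(Z_i,c_*)=(\breve X_{(i+1)\Delta},2/3)$ for integrated data, and $(Z_i,c_*)=(X_{i\Delta},1)$ for direct data. Fix a nonzero continuous $\chi$ with values in $[0,1]$ and support in $[0.9,2.1]$. For dyadic $x\in[2,R_n]$ and $j\in\{0,1\}$, define
\[
S_x(\chi,j)=\frac{x^{2\gamma-1}}{n-1}\sum_{i=0}^{n-2}\chi(Z_i/x)\cos\Big(j\,\frac{Z_{i+1}-Z_i}{x^\gamma\sqrt\Delta}\Big).
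\]
We claim that, simultaneously for all these $x$,
\begin{equation}\label{lln}
S_x(\chi,j)=x^{2\gamma-1}\int\chi(y/x)\exp\Big(-\frac{jc_*\sigma^2(y)}{2x^{2\gamma}}\Big)\pi(y)\,dy+o_P(1).
\end{equation}

Note that $\delta=\Delta x^{2\gamma-2}\to0$ uniformly in $x\le R_n$. Let $G$ be smooth and nondecreasing, equal to the identity on $[3/4,3]$, with $G'=0$ off $[1/2,4]$. For $F=G(\cdot/x)$, the $\pi$-integrals of $|\mathcal LF|$ and $(\sigma F')^2$ are $O(1/x)$. By It\^o's formula and Doob's inequality,
\begin{equation}\label{osc}
\PP\Big[\sup_{t\le2\Delta}|F(X_t)-F(X_0)|\ge0.1\Big]\le C\Delta/x=C\delta x^{1-2\gamma}.
\end{equation}
The path takes the value $Z_0$ during $[0,\Delta]$. Hence starting points with $X_0/x\notin[0.8,2.2]$ contribute $O(\delta)$ to $\E S_x(\chi,j)$.

For any other starting point $y$, the process $(X_{t\Delta}-y)/(\sigma(y)\sqrt\Delta)$ has drift $O(\sqrt\Delta)$ and diffusion coefficient $1+O(\sqrt\delta)$ on compact sets. It converges in law to Brownian motion, uniformly in $y$, $x$ and $\Theta$. Since $\Var(\int_1^2W_t\,dt-\int_0^1W_t\,dt)=2/3$, the expectations satisfy \eqref{lln}.

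The first summand is bounded by the indicator of $\Gamma=\{\sup_{t\le2\Delta}X_t\ge0.9x\}$, and $\PP[\Gamma]\le Cx^{1-2\gamma}$ by \eqref{osc}. This event is invariant under time reversal. By monotonicity, $\PP_y[\Gamma]\le\PP[\Gamma]/\pi((1,\infty))$ for $y\le1$. Lemma \ref{var} gives
\begin{equation}\label{varS}
\Var S_x(\chi,j)\le C\big(x^{2\gamma-1}/n+x/T\big).
\end{equation}
Since $x^{2\gamma-1}/n=\delta x/T$, these variances sum to $O(R_n/T)$ over dyadic $x$. This proves \eqref{lln}.

If $\chi$ is supported within $\varepsilon$ of $u\in[1,2]$, then $S_x(\chi,1)/S_x(\chi,0)$ estimates $\exp(-c_*\sigma^2(xu)/(2x^{2\gamma}))$ with error $O(\varepsilon)+o_P(1)$. Taking logarithms and using a finite $\varepsilon$-grid of points $u$ proves attainability.

Finally, choose dyadic $r_n\to\infty$ with $r_n=o(T\wedge x_\Delta)$, and let $\hat\sigma$ be consistent on $[2,4r_n]$. Because $\pi=2/(\bar m\sigma^2s')$ and $s'(\infty)=1$, we may take
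\[
\hat m=\frac{r_n^{2\gamma-1}}{S_{r_n}(\chi,0)}\int\frac{2\chi(y/r_n)}{\hat\sigma^2(y)}\,dy .\qedhere
\]
\end{proof}

The next two lemmas assume $\gamma<3/2$ and describe the areas of high spikes. Let $\mathcal W$ consist of the functions
\[
w(u)=2u^{a-2}e^{-2\ell(\log u)},\qquad u>0,
\]
where $\ell:\R\to[-L,L]$ is $L$-Lipschitz. This set is compact for locally uniform convergence. Given $(b,\sigma)\in\Theta$, extend its function $\ell$ by $\ell(0)$ on $(-\infty,0)$, and put $w_x(u)=2u^{a-2}e^{-2\ell(\log xu)}$. Then $w_x\in\mathcal W$ and
\begin{equation}\label{wx}
\sigma^2(xu)=2ux^{2\gamma}/w_x(u),\qquad xu\ge1 .
\end{equation}

For $w\in\mathcal W$, let $\zeta$ be the time at which the diffusion with generator $w^{-1}d^2/du^2$ hits $0$. Then $\E^w_u\zeta=\int(u\wedge v)w(v)\,dv\le Cu^a$, and the probability of reaching $r$ before $0$ is at most $u/r$. The Garsia--Neveu argument of Lemma \ref{basic}, stopped at level $1$, gives
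\begin{equation}\label{zeta}
\E^w_u[1\wedge\zeta^q]\le C_q(u\wedge1),\qquad q>1/a .
\end{equation}
Fix an integer $p>1+1/a$. For $\re z>0$ define
\[
K_z(v)=v^pe^{-zv},\qquad N_w(z)=\int_0^\infty w(u)\,\E_u^wK_z'(\zeta)\,du .
\]
We have $|K_z(v)|+|K_z'(v)|\le C(1\wedge v^{p-1})$, locally uniformly in $z$. By \eqref{zeta}, the integral converges and $N_w$ is analytic.

\begin{lemma}\label{unique}
If $w,\tilde w\in\mathcal W$ and $N_w=N_{\tilde w}$ at the points $z_j=1+1/j$, $j\ge1$, then $w=\tilde w$.
\end{lemma}

\begin{proof}
By analyticity, $N_w=N_{\tilde w}$ on $\re z>0$. Primes on $\psi$, $\phi$ and $r$ below denote derivatives in $u$.

\emph{Step 1: a decomposition.} Put $\psi_k(u,z)=\E_u^w[\zeta^ke^{-z\zeta}]$ and $\psi=\psi_0$. Then $\psi''=zw\psi$, and differentiation in $z$ gives $\psi_k''=w(z\psi_k-k\psi_{k-1})$. In particular, $\psi_p''=-w\,\E^w_uK_z'(\zeta)$ is integrable. As $\psi_p$ is bounded, $\psi_p'(\infty,z)=0$, so $\psi_p'(0+,z)=N_w(z)$.

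Consider the Taylor remainder
\[
r(u,z)=\psi(u,z)-\sum_{k<p}\frac{(1-z)^k}{k!}\psi_k(u,1)
=c(z)\int_0^1(1-t)^{p-1}\psi_p(u,1+t(z-1))\,dt,
\]
where $c(z)=(1-z)^p/(p-1)!$. By \eqref{zeta}, $\psi_{p-1}$, $\psi_p$ and $r$ are $O(u)$. By dominated convergence, $M(z)=\lim_{u\to0}r(u,z)/u$ exists and is determined by $N_w$. Moreover, $r''=zwr-c(z)w\psi_{p-1}(\cdot,1)$.

Let $\mathcal Jf(u)=\int_0^u(u-v)w(v)f(v)\,dv$. If $|f(u)|\le u$, induction gives $|\mathcal J^kf(u)|\le u(Cu^a)^k/k!^2$. Solving the equation for $r$ by iteration, we get
\[
r=M(z)\phi-c(z)\sum_{k\ge0}z^k\mathcal J^{k+1}\psi_{p-1}(\cdot,1),\qquad
\phi=\sum_{k\ge0}z^k\mathcal J^k\mathrm{id}.
\]
Thus, for fixed $u$, both $\phi$ and $\psi-M\phi$ extend to entire functions of $z$ of order at most $1/2$. Also $\phi''=zw\phi$ and $\phi(u,0)=u$.

\emph{Step 2: growth bounds.} Let $\rho(u)=\int_0^u\sqrt w\asymp u^{a/2}$. For $\re z>0$, put $\lambda=\sqrt z$ and $u_0=|z|^{-1/a}$. Then
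\[
\re\lambda\ge|\lambda|/\sqrt2,\qquad \rho(u_0)\asymp|\lambda|^{-1},\qquad w(u_0)\asymp(|\lambda|u_0)^{-2}.
\]
We show that, for fixed $u$ and large $|z|$,
\begin{equation}\label{wkb}
|\phi(u,z)|\le C_u\Big(\frac{u_0}{|\lambda|}\Big)^{1/2}e^{\rho(u)\re\lambda},\qquad
|\psi(u,z)|\le \frac{C_u}{(u_0|\lambda|)^{1/2}}\,e^{-\rho(u)\re\lambda}.
\end{equation}

The functions $v_\pm=w^{1/4}\phi\pm w^{-1/4}\phi'/\lambda$ satisfy
\[
\frac{dv_\pm}{d\rho}=\pm\lambda v_\pm+Qv_\mp,\qquad Q=\frac14\frac{d\log w}{d\rho}=O(1/\rho).
\]
For $V=e^{-2\rho\re\lambda}(|v_+|^2+|v_-|^2)$ it follows that
\[
\frac{dV}{d\rho}=4e^{-2\rho\re\lambda}\big(Q\re(v_+\bar v_-)-|v_-|^2\re\lambda\big)\le\frac{Q^2}{\re\lambda}V .
\]
The integral of $Q^2/\re\lambda$ over $\rho\ge\rho(u_0)$ is bounded. The series for $\phi$ gives $|\phi(u_0)|\le Cu_0$ and $|\phi'(u_0)|\le C$, so $V\le Cu_0/|\lambda|$ at $u_0$. Gronwall's inequality proves the first bound.

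Since $|\psi|\le1$ and $w$ is integrable at infinity, $\psi'(\infty)=0$ and $|\psi'(u_0)|\le|z|\int_{u_0}^\infty w\le C/u_0$. Integration by parts gives $-\bar\psi\psi'(u)=\int_u^\infty(|\psi'|^2+zw|\psi|^2)$. Divide by $\lambda$ and take real parts. With $\mathcal E(u)=\int_u^\infty(|\psi'|^2+|z|w|\psi|^2)$, this gives
\[
\mathcal E\re\lambda\le|\lambda|\,|\psi\psi'|\le-\frac{\mathcal E'}{2\sqrt w}.
\]
Hence $\mathcal E(u_0)\le C/u_0$ and $\mathcal E(u)\le Cu_0^{-1}e^{-2\rho(u)\re\lambda}$. The second bound follows from
\[
|\psi(u)|^2\le\int_u^{u+1}\big(|\psi|^2+2|\psi\psi'|\big)\le C_u\,\mathcal E(u)/|\lambda| .
\]

\emph{Step 3: comparison.} Given $u$, choose $\tilde u$ with $\tilde\rho(\tilde u)=\rho(u)$, and set
\[
\Phi(z)=\phi(u,z)\tilde\psi(\tilde u,z)-\psi(u,z)\tilde\phi(\tilde u,z).
\]
Since $M=\tilde M$, Step 1 shows that $\Phi$ is entire of order at most $1/2$. By \eqref{wkb}, $\Phi(z)=O(|z|^{-1/2})$ in the right half-plane, and hence on its boundary. The Phragm\'en--Lindel\"of theorem bounds $\Phi$ in the left half-plane, so $\Phi\equiv0$. Letting $z\downarrow0$ gives $u=\tilde u$. Therefore $\rho=\tilde\rho$ and $w=\tilde w$.
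\end{proof}

\begin{lemma}\label{mean}
For each $z>0$, the map $w\mapsto N_w(z)$ is continuous on $\mathcal W$. Uniformly over $\Theta$ and $H\in[1/2,1]$,
\[
\frac{\bar mx}{H}\,\E K_z(Y_H/x^a)-N_{w_x}(z)\to0\qquad\text{as }x\to\infty .
\]
\end{lemma}

\begin{proof}
For $\theta>0$, the function $\E^w_ue^{-\theta\zeta}$ is the only bounded solution of
\begin{equation}\label{ode}
\Psi''=\theta w\Psi,\qquad \Psi(0+)=1 .
\end{equation}
Indeed, the absolute difference of two such solutions is convex, bounded and zero at the origin. This solution takes values in $[0,1]$ and satisfies $1-\Psi(u)\le C\theta u^a$. By the Arzel\`a--Ascoli theorem and uniqueness, it depends continuously on $w$. So does the law of $\zeta$, and \eqref{zeta} gives the continuity of $N_w(z)$.

By compactness, it remains to show that $\bar mxH^{-1}\E K_z(Y_H/x^a)\to N_w(z)$ along any sequence of models and values of $H$ with $x\to\infty$ and $w_x\to w$.

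We first show that, under $\PP_{xu}$, the variable $Y_{tH}/x^a$ converges to the law of $\zeta$ under $\PP^w_u$, for fixed $u>0$ and $t\in(0,1]$. Let $r=\sqrt x$. By Lemma \ref{basic}, $\tau_r\to0$ in probability and $\E_rY_2=o(x^a)$. We may therefore replace $Y_{tH}$ by $Y_{\tau_r}$. For $u>r/x$, the function $\Psi_x(u)=\E_{xu}\exp(-\theta Y_{\tau_r}/x^a)\in[0,1]$ satisfies
\[
\Big(\frac{\Psi_x'(u)}{s'(xu)}\Big)'=\frac{\theta w_x(u)}{s'(xu)}\Psi_x(u),\qquad 1-\Psi_x(u)\le C\theta u^a .
\]
Every subsequential limit is a bounded solution of \eqref{ode}, which proves the convergence in law.

Now use the identity
\[
K_z(Y_H/x^a)=x^{-a}\int_0^HK_z'\big((Y_H-Y_t)/x^a\big)X_t\,dt .
\]
Stationarity and the Markov property give
\[
\frac{\bar mx}{H}\E K_z(Y_H/x^a)=x^{1-a}\int_0^1\!\!\int_0^\infty y\,m(y)\,\E_yK_z'(Y_{tH}/x^a)\,dy\,dt .
\]
By \eqref{tail}, the region $y\le1$ contributes $O(x^{-a})$. With $y=xu$, the remainder is
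\[
\int_0^1\!\!\int_{1/x}^\infty\frac{w_x(u)}{s'(xu)}\,\E_{xu}K_z'(Y_{tH}/x^a)\,du\,dt .
\]
By \eqref{tail} again, the integrand is bounded by the integrable function $Cu^{a-2}(u\wedge1)$. Dominated convergence completes the proof.
\end{proof}

For the lower bounds, let $g$ be $1$-Lipschitz and supported in $[1/2,1]$, and let $R\ge4$. Denote by $\PP^g$ the stationary model with
\begin{equation}\label{alt}
b(x)=(1-x)_+,\qquad \sigma_g(x)=x^\gamma e^{g(x/R)} .
\end{equation}
These models belong to $\Theta$. Above level $1$ they have no drift, and rescaling space by $r$ corresponds to rescaling time by $t_r=r^{2-2\gamma}$ and area by $rt_r$.

\begin{lemma}\label{smooth}
Let $dU=U^\gamma dW$ with $U_0=1$, and let $\tau$ be the exit time from $(1/2,2)$. Conditionally on either exit point, $(\tau,\int_0^\tau U_t\,dt)$ has a Schwartz density on $\R^2$.
\end{lemma}

\begin{proof}
We treat exit at $2$; the other case is the same. The function
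\[
f(u)=\E_u\Big[\exp\Big(i\int_0^\tau(\omega_1+\omega_2U_t)\,dt\Big);\,U_\tau=2\Big]
\]
satisfies $|f|\le1$ and $f''=-iQf$, where $Q=2u^{-2\gamma}(\omega_1+\omega_2u)$. On at least one of $[1,4/3]$ and $[5/3,2]$, the function $Q$ has constant sign and $|Q|\ge c|\omega|$. For a smooth cutoff $\chi$ supported there,
\[
\int\chi^2|f'|^2-i\int Q\chi^2|f|^2=-2\int\chi\chi'f'\bar f .
\]
Taking moduli and absorbing the term in $f'$ gives $|\omega|\int\chi^2|f|^2\le C\int\chi'^2|f|^2$. Iteration over nested intervals yields, for each $k$, a point $u_*\in(1,2)$ with $|f(u_*)|\le C_k|\omega|^{-k}$.

A path from $1$ to $2$ passes through $u_*$, so $|f(1)|\le|f(u_*)|$ by the strong Markov property. Thus the characteristic function decays faster than any power. Its derivatives are bounded, since $\tau$ has all moments. Interpolation on unit balls shows that they also decay faster than any power.
\end{proof}

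\begin{lemma}\label{hide}
Suppose that $B=\Delta R^{2\gamma-2}\to\infty$ and $T/R\le B^\beta$ for a fixed $\beta>0$. In each of the following cases there is a fixed $g\ne0$ for which the total variation distance between the laws of the data under $\PP^g$ and $\PP^{-g}$ tends to zero.\\
$(1)$ $\gamma>1$, and the data are $(X_{i\Delta}\wedge (R/4))_{i\le n}$.\\
$(2)$ $\gamma>3/2$, and the data are $(Y_{i\Delta})_{i\le n}$.
\end{lemma}

\begin{proof}
By the \emph{size} of a piece of path we mean its duration in case (1), and the pair (duration, area) in case (2).

\emph{Step 1: choice of $g$.} Let $dU=U^\gamma e^{g(U)}dW$ with $U_0=1/2$, and let $\tau$ be the hitting time of $1/4$. Write $A_t$ for the size of the path on $[0,t]$. From every starting point, the expected size until $\tau$ is bounded by a multiple of $\int_{1/4}^\infty v^{1-2\gamma}dv$ in case (1), and of $\int_{1/4}^\infty v^{2-2\gamma}dv$ in case (2). These are finite, so $A_\tau$ has all moments by Khasminskii's lemma.

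Let $\nu_g$ be the law of $A_\tau$, and define the finite measure
\[
\Lambda_g=\E\int_0^\tau\delta_{(A_t,\,A_\tau-A_t)}\,dt .
\]
Each $U$ is a time change of the process with $g=0$, with clock density $e^{-2g}$. Hence the moments of $\nu_g$ and $\Lambda_g$ are continuous in $g$.

Fix an integer $k$. Take a finite-dimensional space of smooth functions supported in $[1/2,1]$, whose dimension exceeds the total number of these moments of order less than $k$. Apply the Borsuk--Ulam theorem on its unit sphere for the Lipschitz norm. We obtain $g\ne0$ such that $\nu_g-\nu_{-g}$ and $\Lambda_g-\Lambda_{-g}$ annihilate all polynomials of degree less than $k$.

\emph{Step 2: cutting the path.} Put $y=RB^{-1/(4\gamma-4)}$. Then $t_y=\Delta/\sqrt B$, $y\to\infty$ and $R/y\to\infty$. Condition both models on $X_0<y/2$. This event has probability tending to one, and the two conditional initial laws agree.

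Cut the path at its successive visits to different levels of
\[
\{y/2,\ y,\ 2y,\ R/4,\ R/2\}.
\]
Given the sequence of levels, the pieces are independent. Call a piece starting at $y$ a \emph{buffer}, and a piece starting at $R/2$ a \emph{top}. The tops are i.i.d.\ and independent of everything else, and only their law depends on $g$.

Let $\mathbb Q_j$ use $-g$ in the first $j$ tops and $g$ in the others, and put $J=\lceil B^{\beta+1}\rceil$. Under $\PP^{-g}$, the time spent above $R/4$ before $T$ is $O_P(TR^{1-2\gamma})=O_P(B^\beta t_R)$. The first $J$ tops last at least $cJt_R$ with probability tending to one. So the $J$th top ends after $T$ with probability tending to one, and it suffices to compare $\mathbb Q_0$ with $\mathbb Q_J$.

The $j$th \emph{stretch} runs from the start of the last buffer before top $j$ to the end of the first buffer after it. We claim that, for $j\le J$ and every $i$,
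\begin{equation}\label{long}
\mathbb Q_i[\text{stretch $j$ lasts at least }\Delta]\le CB^Ce^{-c\sqrt B}.
\end{equation}
Under $\mathbb Q_i$, the process $X^{2-2\gamma}$ has drift at least $c$ and is at most $Ct_y$ while $X\ge y/2$. The conditional mean time to descend to $y/2$ is therefore at most $Ct_y$, from any stopping time. From the start of a given buffer, this descent takes at least $\Delta$ with probability at most $Ce^{-c\sqrt B}$. A stretch is contained in the descent from its first buffer.

Each buffer is followed by a top before the next buffer with conditional probability at least $cy/R$. Thus at most $J\lceil BR/y\rceil$ buffers precede top $J$, except with probability $Je^{-cB}$. A union bound proves \eqref{long}.

\emph{Step 3: replacing one top.} We compare $\mathbb Q_{j-1}$ and $\mathbb Q_j$. Condition on the sequence of levels and on all pieces except top $j$ and the two buffers of its stretch. The conditioning variables have the same law in both models. Measure time and area from the start of the stretch, in units $t_y$ and $yt_y$.

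The size of the stretch is
\[
\Sigma=S+DA_\tau+S',
\]
where $S$ and $S'$ are the sizes before and after the top. The three terms are independent. By Lemma \ref{smooth}, the densities $f_1,f_2$ of $S,S'$ are translates of Schwartz functions from a fixed finite set. The diagonal matrix $D$ has first entry $D_1=(y/R)^{2\gamma-2}$ and, in case (2), second entry $(y/R)^{2\gamma-3}$. Hence $\|D\|\le B^{-c_0}$, where $c_0>0$ depends only on $\gamma$.

Let $t\ge0$ be the first grid time; it is fixed by the conditioning. Let $O$ be the observation at $t$ if $t$ lies in the stretch, and a dummy symbol otherwise. When the stretch is shorter than the sampling step, the whole data set is a fixed function of $(\Sigma,O)$. We split the law of this pair into three parts.

If $t$ precedes the top, this event and $O$ depend only on the first buffer. The two models then differ on this part by at most
\[
\Big\|\int f_2(\cdot-D\alpha)\,(\nu_g-\nu_{-g})(d\alpha)\Big\|_{L^1}\le C_k\|D\|^k,
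\]
by Taylor's formula and Step 1.

If $t$ follows the top, this event and $(\Sigma,O)$ depend only on $S+DA_\tau$ and the second buffer. The same bound holds, with $f_1$ in place of $f_2$.

Suppose finally that $t$ lies in the top. Let $v$ be the size of the part of the stretch after $t$. In case (2) we have $\Sigma=(t,O)+v$, and the sub-probability density of $(O,v)$ at $(o,v)$ is
\[
D_1\int f_1\big((t,o)-D\alpha\big)\,f_2(v-D\alpha')\,\Lambda_{\pm g}(d\alpha,d\alpha').
\]
Expand in $(D\alpha,D\alpha')$. The terms of degree less than $k$ agree in the two models. The remainder has $L^1(do\,dv)$ norm at most $C_k\|D\|^k$, uniformly in $t$ and in the translations of $f_1,f_2$. In case (1) we have $O=R/4$, and the same formula applies without the variable $o$.

Summing over $j$ and using \eqref{long}, the distance between the data laws under $\mathbb Q_0$ and $\mathbb Q_J$ is at most
\[
J\big(C_kB^{-c_0k}+CB^Ce^{-c\sqrt B}\big).
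\]
This tends to zero if we choose $k>(\beta+1)/c_0$.
\end{proof}

\section{Proofs of the Main Theorems}
All the necessity statements use the same reduction. For fixed $g\ne0$ and $R=R_n$, the ratio $\sigma_g/\sigma_{-g}$ differs from $1$ by a fixed amount somewhere in $[R/2,R]$. If $R_n$ were attainable, there would be tests between $\PP^g$ and $\PP^{-g}$ with both errors tending to zero. It is therefore enough to show, along a subsequence, that the two data laws dominate a common measure whose mass stays bounded away from zero.

\begin{proof}[\textbf{Proof of Theorem \ref{thm1}}]
\emph{Sufficiency.} Let $R_n=o(T)$. Choose dyadic $r_n\to\infty$ with $r_n=o(T\wedge x_\Delta)$. Lemma \ref{local} provides an estimator on $[2,r_n]$, as well as $\hat m$.

Put $H=\Delta\lfloor1/\Delta\rfloor$ and $n_H=\lfloor T/H\rfloor$. For dyadic $x\in[r_n,R_n]$ and $z>0$, define the statistic
\[
V_x(z)=\frac{x}{n_HH}\sum_{i=1}^{n_H}K_z\Big(\frac{Y_{iH}-Y_{(i-1)H}}{x^a}\Big).
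\]
The first summand is at most $C_z(1\wedge(Y_{2H}/x^a)^p)$, and this bound is invariant under time reversal. By \eqref{tail} and $\E X_0\le C$, Lemma \ref{var} applies to a constant multiple of the summand with $\epsilon=C/x$. It gives $\Var V_x(z)\le C_zx/T$. These variances sum to $O(R_n/T)$ over dyadic $x$. Together with Lemma \ref{mean}, this shows that
\begin{equation}\label{conv}
\max_x\big|\hat mV_x(z)-N_{w_x}(z)\big|=o_P(1)\qquad\text{for each }z>0 .
\end{equation}

Fix $\varepsilon>0$. By the compactness of $\mathcal W$ and Lemmas \ref{unique} and \ref{mean}, there are $j_0$ and $\delta>0$ such that, for all $w,\tilde w\in\mathcal W$,
\[
\max_{j\le j_0}|N_w(z_j)-N_{\tilde w}(z_j)|\le3\delta
\quad\Longrightarrow\quad \sup_{[1,2]}|w/\tilde w-1|\le\varepsilon .
\]
Choose a finite subset of $\mathcal W$ whose vectors $(N_w(z_j))_{j\le j_0}$ form a $\delta$-net for all such vectors. Let $\hat w_x$ minimize $\max_{j\le j_0}|\hat mV_x(z_j)-N_w(z_j)|$ over this subset, and set
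\[
\hat\sigma^2(xu)=2ux^{2\gamma}/\hat w_x(u),\qquad 1\le u<2 .
\]
By \eqref{conv}, with probability tending to one we have $\sup_{[1,2]}|w_x/\hat w_x-1|\le\varepsilon$ for all these $x$ at once. By \eqref{wx}, this means $|\hat\sigma^2/\sigma^2-1|\le\varepsilon$ on $[r_n,R_n]$.

\emph{Necessity.} Let $\gamma>1$, and suppose that $R=R_n\ge cT$ along a subsequence. Take any $g\ne0$ in \eqref{alt}. The event $\{X_0\le1\}$ has probability bounded below under $\PP^{\pm g}$. Given this event, the two path laws agree until $\tau_{R/2}$.

After $\tau_1$, the path alternates between independent passages from $1$ to $2$ and from $2$ to $1$. For large $C$, the first $\lceil CT\rceil$ upward passages last more than $T$ in total with probability tending to one. Independently, the first $\lceil CT\rceil$ downward passages all avoid $R/2$ with probability
\[
\Big(1-\frac1{R/2-1}\Big)^{\lceil CT\rceil},
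\]
which is bounded away from zero. This gives the required common measure.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm2}}]
\emph{Sufficiency.} For direct data, $S_x(\chi,0)$ is an unbiased estimator of $x^{2\gamma-1}\int\chi(y/x)\pi(y)\,dy$ for every $x\ge2$. The bound \eqref{varS} also holds for $j=0$ and every $x\ge2$. To see this, use $\Gamma=\{X_0\vee X_{2\Delta}\ge0.9x\}$ in its proof.

If $R_n=o(T\wedge n^{1/(2\gamma-1)})$, these variances sum to $o(1)$ over dyadic $x\le R_n$. Since $\log\pi$ is uniformly Lipschitz in $\log x$, narrow functions $\chi$ give an estimator with $\sup_{[2,R_n]}|\hat\pi/\pi-1|=o_P(1)$. Take $r_n$ as in the previous proof. Use Lemma \ref{local} on $[2,r_n]$, and $\hat\sigma^2=2/(\hat m\hat\pi)$ on $[r_n,R_n]$, where $s'=1+o(1)$.

\emph{Necessity.} By Theorem \ref{thm1}, we may assume that $R=R_n=o(T)$. Suppose that $nR^{1-2\gamma}\le C$ along a subsequence. Then
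\[
B=\Delta R^{2\gamma-2}=\frac{T/R}{nR^{1-2\gamma}}\ge \frac{cT}{R}\to\infty ,
\]
so Lemma \ref{hide}(1) applies with $\beta=2$.

Let $I=(0,R/4)$. The operator $Q=\mathbf 1_IP_\Delta\mathbf 1_I$ is nonnegative on $L^2(\pi)$, and $\langle\mathbf 1_I,Q\mathbf 1_I\rangle_\pi=\|P_{\Delta/2}\mathbf 1_I\|_\pi^2\ge\pi(I)^2$. Jensen's inequality for its spectral measure gives
\[
\PP^g\Big[\max_{i\le n}X_{i\Delta}<R/4\Big]=\langle\mathbf 1_I,Q^n\mathbf 1_I\rangle_\pi\ge\pi(I)^{n+1}\ge(1-CR^{1-2\gamma})^{n+1}\ge c .
\]
This event is determined by the truncated data, and on it they coincide with the direct data. By Lemma \ref{hide}(1), the two laws of the direct data dominate a common measure of mass $c-o(1)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm3}}]
Sufficiency is Lemma \ref{local}. Theorem \ref{thm1} gives necessity for $\eta=1$, so we may assume that $R=R_n=o(T)$. Suppose that $R\ge c\,x_\Delta^{1-\eta}T^\eta$ along a subsequence, for some $\eta\in(0,1)$. Then
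\[
(R/x_\Delta)^{1-\eta}\ge c\,(T/R)^\eta\to\infty .
\]
Since $B=(R/x_\Delta)^{2\gamma-2}$, we have $B\to\infty$ and $T/R\le B^\beta$ for some fixed $\beta$. Lemma \ref{hide}(2) shows that $R_n$ is not attainable.
\end{proof}

\section{Example}
Consider the model of Chan, Karolyi, Longstaff and Sanders \cite{ckls},
\[
dY_t=X_t\,dt,\qquad dX_t=\alpha(\theta-X_t)\,dt+\sigma_0X_t^\gamma\,dW_t,
\]
with $\alpha,\theta,\sigma_0>0$ and $\gamma>1$. Here $s(0+)=-\infty$. For large $\lambda$ we have $\mathcal Le^{\lambda x}\ge c$ on $(0,2]$, so $\sup_{y<2}\E_y\tau_2<\infty$. The model therefore belongs to $\Theta$ for large $L$. The same argument applies to the drift $(1-x)_+$.

Take $\Delta=n^{-1/5}$, so that $T=n^{4/5}$. The table gives the supremum of the exponents $r$ for which $R_n=n^r$ is attainable over the class $\Theta$ containing this model.
\begin{center}
\begin{tabular}{lcccc}
\hline
$\gamma$ & $1.25$ & $1.4$ & $1.6$ & $2$\\ \hline
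direct data & $2/3$ & $5/9$ & $5/11$ & $1/3$\\
integrated data & $4/5$ & $4/5$ & $1/6$ & $1/10$\\ \hline
\end{tabular}
\end{center}
For $\gamma=1.4$, Remark \ref{rem} shows that the largest observed average is $O_P(n^{0.36})$. Yet $\sigma$ can be estimated uniformly up to any level $o(n^{0.8})$. As $\gamma$ crosses $3/2$, the exponent for direct data passes continuously through $1/2$, while the exponent for integrated data jumps from $4/5$ to $1/5$. The estimate of $\gamma$ reported in \cite{ckls} lies almost exactly at this transition.

\begin{thebibliography}{99}
\bibitem{gloter} A. Gloter, Discrete sampling of an integrated diffusion process and parameter estimation of the diffusion coefficient, ESAIM Probab. Stat. 4 (2000) 205--227.
\bibitem{ds} S. Ditlevsen, M. S{\o}rensen, Inference for observations of integrated diffusion processes, Scand. J. Stat. 31 (2004) 417--429.
\bibitem{gg} A. Gloter, E. Gobet, LAMN property for hidden processes: the case of integrated diffusions, Ann. Inst. H. Poincar\'e Probab. Statist. 44 (2008) 104--128.
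\bibitem{nicolau} J. Nicolau, Nonparametric estimation of second-order stochastic differential equations, Econom. Theory 23 (2007) 880--898.
\bibitem{cgr} F. Comte, V. Genon-Catalot, Y. Rozenholc, Nonparametric adaptive estimation for integrated diffusions, Stoch. Proc. Appl. 119 (2009) 811--834.
\bibitem{jz} S. Ji, L. Zhu, Uniform convergence rate of the nonparametric estimator for integrated diffusion processes, arXiv:2410.05822.
\bibitem{kanaya} S. Kanaya, Uniform convergence rates of kernel-based nonparametric estimators for continuous time diffusion processes: a damping function approach, Econom. Theory 33 (2017) 874--914.
\bibitem{bkw} R. Bu, J. Kim, B. Wang, Uniform and $L_p$ convergences for nonparametric continuous time regressions with semiparametric applications, J. Econom. 235 (2023) 1934--1954.
\bibitem{ella} E.-M. Ella-Mintsa, Nonparametric estimation of the diffusion coefficient of an ergodic diffusion process on non-compact supports under Osgood's conditions, arXiv:2607.10230.
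\bibitem{duffy} J. A. Duffy, Uniform convergence rates over maximal domains in structural nonparametric cointegrating regression, arXiv:1505.01787.
\bibitem{ckls} K. C. Chan, G. A. Karolyi, F. A. Longstaff, A. B. Sanders, An empirical comparison of alternative models of the short-term interest rate, J. Finance 47 (1992) 1209--1227.
\bibitem{chls} T. G. Conley, L. P. Hansen, E. G. J. Luttmer, J. A. Scheinkman, Short-term interest rates as subordinated diffusions, Rev. Financ. Stud. 10 (1997) 525--577.
\bibitem{bk} M. Borkovec, C. Kl\"uppelberg, Extremal behavior of diffusion models in finance, Extremes 1 (1998) 47--80.
\bibitem{knight} F. B. Knight, Characterization of the L\'evy measures of inverse local times of gap diffusion, in: Seminar on Stochastic Processes 1981, Birkh\"auser, 1981, pp. 53--78.
\bibitem{kw} S. Kotani, S. Watanabe, Krein's spectral theory of strings and generalized diffusion processes, in: Lecture Notes in Math. 923, Springer, 1982, pp. 235--259.
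\bibitem{kotani} S. Kotani, Krein's strings whose spectral functions are of polynomial growth, Kyoto J. Math. 53 (2013) 787--814.
\bibitem{bennewitz} C. Bennewitz, A proof of the local Borg--Marchenko theorem, Comm. Math. Phys. 218 (2001) 131--132.
\bibitem{kst} A. Kostenko, A. Sakhnovich, G. Teschl, Weyl--Titchmarsh theory for Schr\"odinger operators with strongly singular potentials, Int. Math. Res. Not. 2012 (2012) 1699--1747.
\bibitem{dhm} R. A. DeVore, R. Howard, C. Micchelli, Optimal nonlinear approximation, Manuscripta Math. 63 (1989) 469--478.
\bibitem{dm} C. Dellacherie, P.-A. Meyer, Probabilities and Potential B, North-Holland, 1982.
\end{thebibliography}
\end{document}
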